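\documentclass[12pt]{article}
\usepackage{fullpage,mathptmx,amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newenvironment{proof}[1]{\par\medskip\noindent{\sc Proof of #1.}}{\hfill$\Box$\par\medskip}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eps}{\varepsilon}

\title{A Tree--Free Estimator of the History of the Evolutionary Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A trait evolves by Brownian motion along an unobserved tree, at a rate that depends on time but not on the lineage. Only its unordered values in $n$ living species are recorded. From the high order Hermite coefficients of this sample we estimate how the trait variance accumulated as the clade diversified. On every tree with small mean interspecies correlation, the estimator is likely to be close to the least log--concave majorant of the accumulated variance, viewed as a function of the logarithm of the effective number of lineages. On the conditioned Yule tree it recovers the whole cumulative evolutionary rate whenever this function is log--concave, which covers early bursts and exponential acceleration. If the rate is also bounded away from zero and infinity, the uniform error is $O_P((\log\log n)^5/\log n)$. Conversely, after a sufficiently long initial period without trait change, histories that differ only strictly below their common majorant, and whose rates stay away from zero near the present, are asymptotically indistinguishable. It follows that in the Yule model the class of $p$--concave histories can be estimated consistently if and only if $p\ge0$.
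\end{abstract}

(Keywords: Variable speed branching Brownian motion, disparity through time, early burst, Hermite polynomials, tree--free comparative method, Yule process)

\section{Introduction}\label{intro}

A central question about a clade is whether its traits changed early, late, or at a steady pace. When a dated phylogeny is available, the question is studied with the Brownian motion model of \citet{Fel} and its time--dependent versions \citep{Pag,BGI}. Examples are disparity--through--time plots and tests for an early burst of evolution \citep{Har03,Har10}.

Tree--free methods use the trait values of the living species and treat the phylogeny as unknown \citep{SB,CS}. For a constant local variance $\sigma^2$ and a Yule tree with speciation rate $\lambda$, \citet{BS} proved that a rescaled sample variance is a consistent estimator of the evolutionary rate $\rho^2=\sigma^2/\lambda$, with standard error of order $1/\log n$. Related work describes the interspecies correlation \citep{MC} and the empirical moments of the trait \citep{Did}. If the rate varies in time, the sample variance measures only its integral, and the standardized histogram approaches the same normal curve whatever the history. One might therefore expect the timing of evolution to be lost together with the tree.

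We show that the timing is recorded in the small deviations of the histogram from the normal curve. The magnitude of the Hermite coefficient of degree $k$ is governed by one epoch of the past, and this epoch moves towards the present as $k$ grows. A Legendre transform of these magnitudes estimates the least log--concave majorant of the curve of accumulated variance. This holds on any ultrametric tree with small mean interspecies correlation, and no stochastic model of the tree is needed. In the Yule model we obtain a consistent nonparametric estimator of every log--concave history. We also prove a converse: if long initial periods without trait change are allowed, then the continuous functionals of the history that can be estimated are exactly those determined by the majorant. We know of no earlier consistent tree--free estimator of a time--varying rate.

In probability theory this model is called variable speed branching Brownian motion, or the continuous random energy model. Its free energy and the leading order of its maximum depend on the history only through the \emph{concave} majorant \citep{BK}. For regular histories below the diagonal, the extremal process depends only on the initial and final rates \citep{BH}. By our results the full set of particle positions retains more. For example, the histories $s^a$ with $a\ge1$ all have the same concave majorant, and each of them is recovered.

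Several of our tools are known. The variances of empirical Hermite coefficients of correlated normal variables were used by \citet{Efr} and \citet{AS}. Hermite martingales of fixed degree appear in expansions for branching Brownian motion \citep{RRS}, and a competition between early and late fluctuations was found by \citet{AM} for branching Ornstein--Uhlenbeck processes. We also use a martingale small ball bound of the type proved by \citet{AZ} and \citet{LPS}. The main new steps are a lower bound for coefficients of growing degree, valid on every ultrametric tree, and a total variation comparison of unordered samples.

Section \ref{main} defines the estimator and states the results. Section \ref{outline} reduces Theorem \ref{T1} to a proposition and two lemmata, and Section \ref{yule} treats the Yule tree. The deferred proofs are in Sections \ref{sprop} and \ref{slem}. Sections \ref{conv} and \ref{sconv} prove the converse. Appendix \ref{app} collects auxiliary facts.

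\section{The main results}\label{main}

Consider a rooted tree with $n$ tips, along which a trait evolves by Brownian motion from the ancestral state $X_0$. Measure each branch by the variance it adds. We assume that the tree is \emph{ultrametric} in these units, so that all tip values $X_1,\ldots,X_n$ have the same variance $V>0$. This is the case if the species are contemporaneous and the rate depends on time only. The tree, $X_0$ and $V$ are unknown.

The correlation $r_{ij}$ of $X_i$ and $X_j$ is the fraction of $V$ accumulated before the two lineages separated. Counting all $n^2$ ordered pairs, put
\[
N(u)=\frac{n^2}{\#\{(i,j):r_{ij}\ge u\}},\qquad A_n(s)=\max\{u\in[0,1]:N(u)\le n^s\},\qquad 0\le u,s\le1 .
\]
If the lineages present at height $uV$ are ancestral to fractions $w_1,w_2,\ldots$ of the tips, then $N(u)=1/\sum_\beta w_\beta^2$ is their effective number. Thus $A_n(s)$ is the fraction of the variance that accumulated while the clade had effectively at most $n^s$ lineages.

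Nondecreasing functions $A:[0,1]\to[0,1]$ are always extended by $0$ to the left and by $1$ to the right. The \emph{log--concave majorant} $A^*$ is the pointwise infimum of all functions $s\mapsto e^{a+bs}$ that dominate $A$ on the real line. The L\'evy distance $d(A,B)$ is the infimum of those $\eps>0$ for which $B(s-\eps)-\eps\le A(s)\le B(s+\eps)+\eps$ for all $s$.

Let $\overline X_n$ and $S_n^2=(n-1)^{-1}\sum_i(X_i-\overline X_n)^2$ be the sample mean and variance. Let $h_k$ be the Hermite polynomials, orthonormal with respect to the standard normal density $\varphi$. Throughout the paper
\[
t=\log n,\qquad L=\log\log n,\qquad K=\lceil t^2\rceil .
\]
Our estimator is defined for $0\le s\le1$ by
\begin{equation}\label{est}
b_j=\frac1n\sum_{i=1}^n h_j\Big(\frac{X_i-\overline X_n}{S_n}\Big),\qquad
Q_k=\sum_{k\le j\le 2k+t}b_j^2,\qquad
\hat A_n(s)=1\wedge\min_{1\le k\le K}(n^sQ_k)^{1/k}.
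\end{equation}

\begin{theorem}\label{T1}
For every $\eps>0$ there is $\delta>0$ such that, on every ultrametric tree with $n^{-2}\sum_{i,j}r_{ij}\le\delta$,
\[
P\big(d(\hat A_n,A_n^*)>\eps\big)\le\eps .
\]
\end{theorem}

Since $\E S_n^2=\frac{n}{n-1}V(1-n^{-2}\sum r_{ij})$, the hypothesis amounts to asking that $n$ be large and $S_n^2$ be nearly unbiased for $V$. Some such condition is necessary, because a long branch above the first split changes $A_n^*$ and merely translates the sample. The theorem allows any pattern of speciation and extinction. It also accommodates two complications raised by \citet{BS}. Omitting species, independently of their trait values, prunes the tree. Independent normal measurement errors of equal variance lengthen its terminal branches. In both cases the theorem applies to the modified tree.

Now let the tree be the Yule tree with speciation rate $\lambda$, conditioned on $n$ tips under the improper uniform prior for its age. Write this age as $U_n/\lambda$. Let the local variance be $\sigma^2(s)$ when the fraction $s$ of the age has elapsed, and put
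\[
\rho^2(s)=\frac{\sigma^2(s)}{\lambda},\qquad \bar\rho^2=\int_0^1\rho^2(x)\,dx,\qquad B(s)=\frac1{\bar\rho^2}\int_0^s\rho^2(x)\,dx .
\]
If $\tau_{ij}/\lambda$ is the backward time to the common ancestor of tips $i$ and $j$, then, given the tree,
\begin{equation}\label{model}
V=\bar\rho^2U_n,\qquad r_{ij}=B(1-\tau_{ij}/U_n).
\end{equation}
More generally, we call any continuous nondecreasing $B$ with $B(0)=0$ and $B(1)=1$ a \emph{history}, and define the model by \eqref{model} with $0<\bar\rho^2<\infty$. \citet{BS} treat $B(s)=s$. The majorant $B^*$ is again a history, see Appendix \ref{app}.

\begin{theorem}\label{T2}
Consider the Yule model with history $B$, and let $n\to\infty$.
\begin{itemize}
\item[(i)] We have $\sup_s|\hat A_n(s)-B^*(s)|\to0$ and $S_n^2/\log n\to\bar\rho^2$ in probability.
\item[(ii)] If $B(s)/s$ is bounded away from $0$ and $\infty$ on $(0,1]$, then
\[
\sup_s|\hat A_n(s)-B^*(s)|=O_P\Big(\frac{(\log\log n)^5}{\log n}\Big).
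\]
\item[(iii)] If $B$ is log--concave, then $B^*=B$. In this case, at each $s\in(0,1)$ where $B$ is positive and differentiable, the right derivative $\hat A_n'$ satisfies
\[
\frac{S_n^2}{\log n}\,\hat A_n'(s)\to\bar\rho^2B'(s)\quad\text{in probability}.
\]
\end{itemize}
\end{theorem}

The last limit is the evolutionary rate $\rho^2(s)$ wherever the rate is continuous. Every nonincreasing rate gives a log--concave history. So do the exponential rates $\rho^2(s)\propto e^{as}$, with $a$ of either sign, and the power laws $B(s)=s^a$, $a>0$. Up to a power of $\log\log n$, the error in (ii) is that of the estimator of \citet{BS} for a single constant.

For the converse, let $0<\gamma\le1$ and define the \emph{delayed} history
\[
B^{[\gamma]}(s)=B\big(1-(1-s)/\gamma\big).
\]
The clade first diversifies without trait change, and then runs through the history $B$ during the last fraction $\gamma$ of its age.

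\begin{theorem}\label{T3}
Let $B_0,B_1$ be histories with $B_0^*=B_1^*$, and let $I$ be the closure of $\{s:B_0(s)\ne B_1(s)\}$. Suppose that
\begin{equation}\label{below}
\max(B_0,B_1)<B_0^*\ \text{ on } I,\qquad \liminf_{s\uparrow1}\frac{1-B_0(s)}{1-s}>0 .
\end{equation}
Then for every sufficiently small $\gamma>0$, the total variation distance between the laws of the unordered sample in the Yule models with histories $B_0^{[\gamma]}$ and $B_1^{[\gamma]}$, and the same $X_0$ and $\bar\rho^2$, tends to zero as $n\to\infty$.
\end{theorem}

A history is \emph{$p$--concave} if $B^p/p$ is concave on $\{B>0\}$, where $B^p/p$ is read as $\log B$ for $p=0$. These classes grow as $p$ decreases. Below, an estimator is any function of the unordered sample, and consistency means convergence in probability under each history considered.

\begin{corollary}\label{cor}
In the Yule model the following statements hold.
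\begin{itemize}
\item[(i)] There is a consistent estimator of $B$ over the class of $p$--concave histories if and only if $p\ge0$.
\item[(ii)] Let $\Psi$ be a real functional on histories, continuous in the uniform norm. Then $\Psi(B)=\Psi(B^*)$ for all $B$ if and only if, for every given $\gamma\in(0,1]$, there is a consistent estimator of $\Psi(B)$ from data generated by $B^{[\gamma]}$.
\end{itemize}
\end{corollary}

Both negative statements rest on delayed histories. For a particular history that is neither log--concave nor long delayed, we do not determine how much beyond $B^*$ can be learned. We do not claim that the error bound in Theorem \ref{T2} is optimal, and it gives no practical guarantee for small clades.

\section{Outline of the proof of Theorem \ref{T1}}\label{outline}

In statements about general trees, $c$ and $C$ are positive absolute constants whose values may change, and $n$ exceeds an absolute constant. Put $Y_i=(X_i-X_0)/\sqrt V$ and
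\[
a_k=\frac1n\sum_ih_k(Y_i),\qquad m_k=\frac1{n^2}\sum_{i,j}r_{ij}^k,\qquad \xi_k=m_k^{1/k},\qquad \Lambda_k=\log(e/\xi_k),
\]
with $a_0=m_0=1$. The sequence $m_k\in[1/n,1]$ is nonincreasing, and $\xi_k$ is nondecreasing by Jensen's inequality. By \eqref{mehler}, for $k\ge1$,
\begin{equation}\label{var}
\E a_k^2=m_k=\int_0^1\frac{ku^{k-1}}{N(u)}\,du .
\end{equation}
Up to a factor $1+t$, this equals $\max_sA_n(s)^kn^{-s}$, which explains the form of \eqref{est}. For example, if $A_n(s)\approx s$ and $k\le t$, the maximum is near $s=k/t$, when the clade had about $e^k$ lineages.

We have only one realization of $a_k$. The key fact is that two consecutive coefficients are unlikely to be both much smaller than \eqref{var} suggests.

\begin{proposition}\label{P}
On every ultrametric tree, for $1\le k\le2K$,
\[
P\big(a_k^2+a_{k+1}^2\le m_ke^{-CL^3\Lambda_k}\big)\le Ct^{-3}.
\]
\end{proposition}

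The next lemma passes from $a_k$ to the observable $b_k$. Put
\[
\hat v=S_n^2/V,\qquad \Delta=a_1^2+|\hat v-1|,\qquad D_k=L^3\Lambda_k+k\Delta/\xi_k .
\]

\begin{lemma}\label{Lst}
We have $\E\Delta\le C\sqrt{m_2}$. Outside an event of probability at most $C/t$, the inequality $\Delta\le1/2$ implies
\begin{align*}
b_k^2&\le m_ke^{CD_k}&&\text{for all }1\le k\le3K,\\
\max_{k\le j\le2k}b_j^2&\ge m_ke^{-C\Lambda_kD_k}&&\text{for all }1\le k\le K\text{ with }D_k\le ck .
\end{align*}
\end{lemma}

The last step is a deterministic inversion.

\begin{lemma}\label{Linv}
Let $0<\eps\le1/10$ satisfy $n^\eps\ge1+t$ and $k_0:=\lfloor\eps t/\log(1/\eps)\rfloor\ge1$. If
\begin{equation}\label{two}
\max_{k\le j\le2k}b_j^2\ge m_ke^{-\eps(t+k)},\qquad Q_k\le m_ke^{\eps(t+k)}\qquad\text{for all }k_0\le k\le K,
\end{equation}
then $d(\hat A_n,A_n^*)\le3\eps$.
\end{lemma}

To deduce Theorem \ref{T1}, fix $\eps\le1/10$ and take any sequence of trees with $m_1\to0$. Then $n\to\infty$ and $m_2\to0$, so $\Delta\to0$ in probability. For large $n$ and all $k\ge k_0$ we have $\xi_k\ge n^{-1/k_0}\ge\eps^{2/\eps}$. Hence these $\Lambda_k$ are bounded, and $\sup_{k\ge k_0}D_k/k\to0$ in probability. The sum $Q_k$ has at most $3K$ terms, so Lemma \ref{Lst} gives \eqref{two} with probability tending to one. Lemma \ref{Linv} finishes the proof.

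\section{Coalescent times of the Yule $n$--tree and proof of Theorem \ref{T2}}\label{yule}

We use the point process representation of \citet[Lemma 2.2, Theorem 2.5 and Corollary 3.3]{Ger}. It states that $P(U_n\le x)=(1-e^{-x})^n$, and that the tips can be numbered so that
\begin{equation}\label{cpp}
\tau_{ij}=\max(H_i,\ldots,H_{j-1}),\qquad i<j,
\end{equation}
where, given $U_n$, the variables $H_1,\ldots,H_{n-1}$ are independent with density $e^{-x}/(1-e^{-U_n})$ on $(0,U_n)$. Let $G(s)$ be the fraction of the $n^2$ pairs $(i,j)$ with $1-\tau_{ij}/U_n\ge s$.

\begin{lemma}\label{LY}
With probability tending to one,
\begin{equation}\label{G}
|U_n-t|\le L,\qquad t^{-4}n^{-s}\le G(s)\le t^4n^{-s}\quad\text{for all }0\le s\le1 .
\end{equation}
\end{lemma}

\begin{proof}{Theorem \ref{T2}}
Condition on a tree satisfying \eqref{G}. Constants may now depend on $B$. We have $N(B(s))\le1/G(s)$, and $N(u)\ge1/G(s)$ for $u>B(s)$. Therefore
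\[
B(s-5L/t)\le A_n(s)\le B(s+5L/t)\quad\text{for all real }s.
\]
Taking majorants preserves order and commutes with shifts, so $d(A_n^*,B^*)\le5L/t$. Also, for $0\le s\le1$,
\begin{equation}\label{mk}
B(s)^kG(s)\le m_k\le B(s)^k+G(s).
\end{equation}

(i) By \eqref{mk} with $s=6L/t$, we have $m_1\to0$. Theorem \ref{T1} and the uniform continuity of $B^*$ give the first claim. The second follows from $\E\Delta\to0$ and $U_n/t\to1$.

(ii) The same choice of $s$ gives $m_2\le CL^2/t^2$, so $\Delta\le L^2/t$ with probability tending to one. The choice $s=1\wedge(k/t)$ gives $\xi_k\ge c(1\wedge(k/t))$ for $k\ge L$. For these $k$,
\[
\Lambda_k\le CL,\qquad D_k\le CL^4+CL^2k/t .
\]
Take $\eps=C_1L^5/t$, so that $k_0\ge C_1L^4-1$. If $C_1$ is large enough, then $D_k\le ck$ for all $k\ge k_0$, and Lemma \ref{Lst} yields \eqref{two}. Hence $d(\hat A_n,B^*)\le3\eps+5L/t$. It remains to check that $B^*$ is Lipschitz. Since $Cs$ is log--concave, $cs\le B^*(s)\le Cs$ on $(0,1]$. By concavity of $\log B^*$,
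\[
(B^*)'(s)\le B^*(s)\,\frac2s\log\frac{B^*(s)}{B^*(s/2)}\le C .
\]

(iii) The tangent lines of the concave function $\log B$ show that $B^*=B$. The function $\log\hat A_n$ is concave on $[0,1]$, being a minimum of affine functions. Its right derivative at $s$ lies between its forward and backward difference quotients. By (i), for each small fixed step these converge in probability to the quotients of $\log B$. Letting the step tend to zero proves the claim.
\end{proof}

\section{Proof of Proposition \ref{P}}\label{sprop}

We find a short interval of heights that contributes enough variance and after which very little is added. Within that interval the quadratic variation is nearly known in advance, which allows a small ball bound. Set
\[
\Theta=2e^6,\qquad \eta=t^{-3\Theta},\qquad \zeta=\eta^2t^{-4},\qquad R^2=6L,\qquad \delta=\frac1{C_0R^4},
\]
where $C_0$ is a large absolute constant chosen below.

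\medskip\noindent\emph{Choice of the interval.}
Let $\psi(u)=\int_u^1v^kN(v)^{-1}dv$. By \eqref{var}, $\psi(0)=m_{k+1}/(k+1)\ge m_k\xi_k/(k+1)$. Consider the grid $e^{-i\delta}$, $0\le i\le\lceil\Lambda_k/\delta\rceil$. Its lowest point $u$ is at most $\xi_{k+1}/e$, so there $\psi(u)\ge\psi(0)-u^{k+1}/(k+1)\ge\psi(0)/2$. Let $[u_0,u_1]$ be the lowest grid interval with $\psi(u_1)\le\zeta\psi(u_0)$. It exists because $\psi(1)=0$. Then
\begin{equation}\label{psi}
\psi(u_0)\ge\tfrac12\zeta^{\lceil\Lambda_k/\delta\rceil}\psi(0)\ge m_ke^{-CL^3\Lambda_k},\qquad
\omega:=\int_{u_0}^{u_1}\frac{u^{k-1}}{N(u)}\,du\ge\frac{\psi(u_0)}{2u_1}.
\end{equation}

\medskip\noindent\emph{A planar martingale.}
Scale the tree to height one. For a lineage $\beta$ at height $u$, let $w_\beta$ be its fraction of the tips, $Y_\beta(u)$ its trait value in the units of $Y_i$, and $x_\beta=Y_\beta(u)/\sqrt u$. The process $a_k(u)=u^{k/2}\sum_\beta w_\beta h_k(x_\beta)$ does not jump at splittings, and $a_k(1)=a_k$. Put
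\[
M(u)=\Big(\frac{a_k(u)}{\sqrt k},\ \frac{a_{k+1}(u)}{\sqrt{(k+1)u_1}}\Big),\qquad
\mathbf h(u,x)=\big(h_{k-1}(x),\ \sqrt{u/u_1}\,h_k(x)\big).
\]
Since $u^{k/2}h_k(y/\sqrt u)$ solves the backward heat equation, It\^o's formula gives
\begin{equation}\label{ito}
dM=u^{(k-1)/2}\sum_\beta w_\beta\,\mathbf h(u,x_\beta)\,dY_\beta .
\end{equation}
Each $x_\beta$ is standard normal, so
\begin{equation}\label{after}
\E|M(1)-M(u_1)|^2=\int_{u_1}^1\frac{u^{k-1}(1+u/u_1)}{N(u)}\,du\le\frac{2\psi(u_1)}{u_1}\le4\zeta\omega .
\end{equation}

\medskip\noindent\emph{Freezing the quadratic variation.}
Index the lineages at height $u_0$ by $\alpha$, let $x_\alpha$ denote the standardized value at that height, and write $\beta\succ\alpha$ if $\beta$ continues or descends from $\alpha$. The deterministic weights $\omega_\alpha=\int_{u_0}^{u_1}u^{k-1}\sum_{\beta\succ\alpha}w_\beta^2\,du$ add up to $\omega$. Call $\alpha$ \emph{central} if $|x_\alpha|\le R$. By Markov's inequality, the central lineages have total weight at least $\omega/2$, except with probability $4t^{-3}$.

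Let $\mathcal G$ be generated by all paths up to height $u_0$ and by the paths descending from the noncentral lineages. Given $\mathcal G$, the remaining increments are independent Brownian increments. For central $\alpha$, $\beta\succ\alpha$ and $u_0\le u\le u_1$, put $\tilde x_\beta=x_\beta$ if $|x_\beta-x_\alpha|\le1/R$, and $\tilde x_\beta=x_\alpha$ otherwise. Define $\tilde M$ by integrating \eqref{ito} from $u_0$, over these $\beta$ only, with $\tilde x_\beta$ in place of $x_\beta$. Then
\[
M(u_1)=z+\tilde M(u_1)+\mathcal E,
\]
where $z$ is $\mathcal G$--measurable and $\mathcal E$ is the error caused by the replacement.

Let $f_k=h_{k-1}^2+h_k^2$. On our interval $f_k/2\le|\mathbf h|^2\le f_k$, and Lemma \ref{A1} gives $e^{-3}\le f_k(\tilde x_\beta)/f_k(x_\alpha)\le e^3$. So the total quadratic variation of $\tilde M$ has a density between $\varrho(u)$ and $\Theta\varrho(u)$, where
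\[
\varrho(u)=\tfrac12e^{-3}u^{k-1}\sum_{\alpha\text{ central}}f_k(x_\alpha)\sum_{\beta\succ\alpha}w_\beta^2
\]
is $\mathcal G$--measurable. Lemma \ref{A1} also gives $f_k\ge c/t$, so $\int_{u_0}^{u_1}\varrho\ge c\omega/t$ when the central weight is at least $\omega/2$. Applying Lemma \ref{A2} conditionally on $\mathcal G$, we get
\begin{equation}\label{ball}
P\big(|z+\tilde M(u_1)|^2\le c\eta^2\omega/t\big)\le6t^{-3}.
\end{equation}

To bound $\mathcal E$, write $x_\beta=\sqrt{u_0/u}\,x_\alpha+\sqrt{1-u_0/u}\,Z$, where $Z$ is standard normal given $\mathcal G$. Then $|x_\beta-x_\alpha|\le\delta R+\sqrt\delta|Z|$ and $x_\beta^2\le2R^2+Z^2/4$. A replacement thus requires $|Z|>\sqrt{C_0}R/2$. Using $f_k(x)\le e^{x^2}$, we obtain
\[
\E\big[|\mathbf h(u,x_\beta)-\mathbf h(u,\tilde x_\beta)|^2\,\big|\,\mathcal G\big]
\le4e^{2R^2}\E\big[e^{Z^2/4};|Z|>\sqrt{C_0}R/2\big]\le Ce^{(2-C_0/16)R^2}\le\zeta
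\]
if $C_0$ is large enough. Hence $\E|\mathcal E|^2\le\zeta\omega$.

Together with \eqref{after}, this shows that $M(1)-z-\tilde M(u_1)$ has second moment at most $C\zeta\omega=Ct^{-3}\eta^2\omega/t$. By \eqref{ball} and Markov's inequality, $|M(1)|^2>c\eta^2\omega/t$ except with probability $Ct^{-3}$. In that case \eqref{psi} gives
\[
a_k^2+a_{k+1}^2\ge u_1|M(1)|^2>c\eta^2\psi(u_0)/t\ge m_ke^{-CL^3\Lambda_k},
\]
which proves the proposition.

\section{Proofs of Lemmata \ref{Lst}, \ref{Linv}, and \ref{LY}}\label{slem}

\begin{proof}{Lemma \ref{Lst}}
We have $\hat v=\frac n{n-1}(1+\sqrt2a_2-a_1^2)$. The bound on $\E\Delta$ follows from \eqref{var}, since $1/n\le m_1\le\sqrt{m_2}$.

By Markov's inequality and Proposition \ref{P}, except with probability $C/t$,
\begin{equation}\label{event}
|a_i|\le t^2\sqrt{m_i}\quad(0\le i\le3K),\qquad a_i^2+a_{i+1}^2\ge m_ie^{-CL^3\Lambda_i}\quad(1\le i\le2K).
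\end{equation}
Assume \eqref{event} and $\Delta\le1/2$, so that $|\log\hat v|\le2\Delta$. Put $\tilde b_i=\hat v^{i/2}b_i$. By \eqref{gen},
\[
\sum_i\frac{\tilde b_iz^i}{\sqrt{i!}}=e^{-a_1z-(\hat v-1)z^2/2}\sum_i\frac{a_iz^i}{\sqrt{i!}} .
\]
The Taylor coefficients of the exponential factor and of its reciprocal are dominated in absolute value by those of $\Gamma(z)=\sum_j\Gamma_jz^j=\exp(|a_1|z+|\hat v-1|z^2/2)$. For $z\ge0$ we have $\Gamma(z)\le e^{(1+\Delta z^2)/2}$. Comparing coefficients,
\begin{equation}\label{both}
|\tilde b_l|\le\sum_{j=0}^l\Gamma_j\,l^{j/2}|a_{l-j}|,\qquad |a_l|\le\sum_{j=0}^l\Gamma_j\,l^{j/2}|\tilde b_{l-j}| .
\end{equation}
As $m_i\le\xi_l^i$ for $i\le l$, the first inequality gives
\begin{equation}\label{up}
|\tilde b_i|\le t^2\xi_l^{i/2}\,\Gamma\big(\sqrt{l/\xi_l}\big),\qquad 0\le i\le l\le3K .
\end{equation}
Taking $i=l=k$ proves the upper bound.

For the lower bound put $J=\lceil C_1D_k\rceil$, with $C_1$ chosen below. For small enough $c$, the assumption $D_k\le ck$ gives $J+1\le k$. By \eqref{event} there is $l\in\{k+J,k+J+1\}$ with $|a_l|\ge\sqrt{m_l}\,e^{-CD_k}$. Note that $l\le2k$ and $l\Delta/\xi_l\le2D_k$. By \eqref{up}, the terms with $j>J$ in the second sum of \eqref{both} add up to at most
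\[
t^2\sqrt{m_l}\;\Gamma\big(\sqrt{l/\xi_l}\big)\,2^{-J}\,\Gamma\big(2\sqrt{l/\xi_l}\big)\le2^{-J}\sqrt{m_l}\,e^{CD_k}.
\]
The last two constants $C$ do not depend on $C_1$. So we can fix $C_1$ such that this is at most $|a_l|/2$. The other terms add up to at most $\Gamma(\sqrt l)\max_{k\le i\le2k}|\tilde b_i|$. It follows that $\max_{k\le i\le2k}b_i^2\ge m_le^{-CD_k}$. Finally, $m_l\ge\xi_k^l\ge m_ke^{-(J+1)\Lambda_k}$.
\end{proof}

\begin{proof}{Lemma \ref{Linv}}
For real $\kappa>0$ put
\[
\mu_\kappa=\max_{0\le u\le1}\frac{u^\kappa}{N(u)}=\sup_sA_n(s)^\kappa n^{-s}\in[1/n,1].
\]
The least exponential function with logarithmic slope $t/\kappa$ that dominates $A_n$ is $(n^s\mu_\kappa)^{1/\kappa}$. Hence $A_n^*(s)=\inf_{\kappa>0}(n^s\mu_\kappa)^{1/\kappa}$. Moreover,
\[
\mu_k\le m_k=\int_0^1\frac{dy}{N(y^{1/k})}\le\int_0^1\Big(1\wedge\frac{\mu_k}y\Big)dy\le(1+t)\mu_k\le n^\eps\mu_k .
\]
The definition of $k_0$ gives $\eps^{k_0}\ge n^{-\eps}$, $2k_0\le t$ and $\eps t\ge1$.

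Suppose first that $u=A_n^*(s)\ge\eps$, so that $n^sm_k\ge u^k$ for all $k$. For $k\ge k_0$, \eqref{two} gives $n^{s+\eps}Q_k\ge(e^{-\eps}u)^k$. For $k<k_0$ the sum $Q_k$ includes all degrees in $[k_0,2k_0]$, so $n^sQ_k\ge u^{k_0}e^{-\eps(t+k_0)}\ge n^{-3\eps}$. Thus
\[
\hat A_n(s+3\eps)\ge A_n^*(s)-\eps,
\]
and this is trivially true if $A_n^*(s)<\eps$.

We also claim that $\hat A_n(s-3\eps)\le A_n^*(s)+3\eps$. We may assume $s\ge3\eps$ and $A_n^*(s)<1-\eps$. Take $u$ with $\max(A_n^*(s),\eps)<u<1-\eps$, and $\kappa$ with $n^s\mu_\kappa\le u^\kappa$. Then $u^\kappa\ge1/n$, so $\kappa\le t/\eps\le K$. The integer $k=\max(\lceil\kappa\rceil,k_0)$ is at most $K$ and at most $\kappa+k_0$. Therefore $n^sm_k\le n^\eps u^\kappa\le n^{2\eps}u^k$, and \eqref{two} gives $\hat A_n(s-3\eps)\le e^\eps u\le u+2\eps$. The claim follows as $u$ decreases to its lower limit.
\end{proof}

\begin{proof}{Lemma \ref{LY}}
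The distribution of $U_n$ gives the first bound. Condition on $U_n$ satisfying it. For $0\le x\le U_n-1$, the probability $\pi_x=P(H_1>x)$ lies in $[e^{-x}/2,e^{-x}]$. Let $g(x)$ be the fraction of pairs with $\tau_{ij}\le x$. By \eqref{cpp},
\[
\E g(x)\le\frac2n\sum_{j\ge0}(1-\pi_x)^j\le\frac{4e^x}n .
\]
By the Cauchy--Schwarz inequality, $1/g(x)$ is at most the number $1+\#\{i:H_i>x\}$ of lineages at depth $x$, whose mean is at most $1+ne^{-x}\le2tne^{-x}$. Apply Markov's inequality with the factor $t^{3/2}$ at each of the at most $2t$ integers in $[0,U_n-1]$. Since $g$ is nondecreasing and $g\le1$, with probability tending to one
\[
ct^{-5/2}e^x/n\le g(x)\le Ct^{3/2}e^x/n\quad\text{for all }0\le x\le U_n .
\]
For $x=(1-s)U_n$, the ratio $e^x/n$ is within a factor $t$ of $n^{-s}$.
\end{proof}

\section{Proofs of Theorem \ref{T3} and Corollary \ref{cor}}\label{conv}

We interpolate between the two histories and show that the law of the unordered sample reacts only to the \emph{relative} changes of the moments $m_k$. These changes are small, because each $m_k$ is dominated by an epoch in which the histories agree.

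We may assume $I\ne\emptyset$. By \eqref{below}, $I$ is a compact subset of $(0,1)$ and $\bar u=\max_I\max(B_0,B_1)<1$. Fix numbers
\[
\sqrt{7+2\bar u^2}<q_2<q_1<q<3,\qquad \nu=q_1/(q_1-q_2)>2 .
\]
Let $\gamma<1/4$. In this section and the next, constants depend only on $B_0$, $B_1$ and these choices, and not on $\gamma$. We write $x\lesssim y$ if $|x|\le n^{C\gamma}y$ for all $n\ge n_0(\gamma)$.

For $0\le\theta\le1$ put $B_\theta=(1-\theta)B_0+\theta B_1$. A dot denotes the derivative in $\theta$. Under $B_\theta^{[\gamma]}$ the correlations are
\[
r_{ij}=B_\theta(x_{ij}),\qquad x_{ij}=1-\tau_{ij}/(\gamma U_n).
\]
The relation $x_{ij}\ge0$ divides the tips into \emph{blocks}, whose trait values are independent given the tree. A tip that is alone in its block is \emph{solitary}. With $H_0=H_n=U_n$, put
\[
\ell_i=t^{-2}\min(1,H_{i-1},H_i),\qquad \chi_i=\ell_i^{-1/(2q)}\ge1 .
\]

\begin{lemma}\label{Ltree}
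With probability tending to one, the tree satisfies \eqref{G} and has the following properties.
\begin{itemize}
\item[(a)] Every block has at most $n^{2\gamma}$ tips, and the number of solitary tips lies between $n^{1-3\gamma}$ and $n/2$.
\item[(b)] $\sum_i\chi_i^2\lesssim n$ and $\sum(\ell_i\ell_j)^{-1/2}\chi_i\chi_j\chi_l\lesssim n$, where the last sum is over all $i,j,l$ in a common block with $\tau_{ij}\ge1$.
\item[(c)] $\sum_{k\ge1}|\dot m_k|/m_k\le n^{-c\gamma}$ for all $\theta$.
\end{itemize}
\end{lemma}

Fix such a tree and a symmetric measurable function $F:\mathbb R^n\to[-1,1]$. By \eqref{below}, $1-B_\theta(x)\ge c(1-x)$ on $[0,1]$. So for large $n$ the terminal branch of tip $i$ adds variance at least $\ell_i$ to $Y_i$. We may therefore write $Y_i=W_i+\sqrt{\ell_i}Z_i$, where $W$ is a centred normal vector and the $Z_i$ are independent standard normal variables, independent of $W$.

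Let $\varphi_i$ be the $N(W_i,\ell_i)$ density if $i$ is not solitary, and $\varphi_i=\varphi$ if it is. Define a symmetric multilinear form by
\[
F[\alpha_1,\ldots,\alpha_n]=\int F(y)\prod_i\alpha_i(y_i)\,dy,\qquad \bar F=F[\varphi_1,\ldots,\varphi_n],
\]
so that $\E F(Y)=\E\bar F$. For nonrandom integrable functions $\alpha_1,\alpha_2$, let $\Pi(\alpha_1,\alpha_2)$ be the value of $\E\bar F$ when two solitary arguments $\varphi$ are replaced by $\alpha_1,\alpha_2$. Put $g_k=\Pi(h_k\varphi,h_k\varphi)$.

\begin{lemma}\label{Lrep}
The following bounds hold uniformly in $F$, $\theta$ and all indices. First, $g_k\lesssim1/n$ for $k\ge1$.

Second, let $i\ne j$ be nonsolitary tips with $r_{ij}\le\bar u$, let $S$ be the union of their blocks, and let $T$ be a function of $(W_l)_{l\in S}$. Obtain $\tilde F$ from $\bar F$ by replacing $\varphi_i,\varphi_j$ with $\alpha_i=\varphi_i-\varphi$, $\alpha_j=\varphi_j-\varphi$, and any fixed set of the other $\varphi_l$, $l\in S$, with $\varphi$. Then
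\[
\E[T\tilde F]-\E[T\,\Pi(\alpha_i,\alpha_j)]\lesssim n^{-3/q}(\E|T|^\nu)^{1/\nu}\chi_i\chi_j\sum_{l\in S}\chi_l .
\]
The same holds for the derivatives $\alpha_i=\varphi_i'$, $\alpha_j=\varphi_j'$, with the additional factor $(\ell_i\ell_j)^{-1/2}$ on the right.
\end{lemma}

\begin{proof}{Theorem \ref{T3}}
The function $\bar F$ of $W$ is smooth with bounded derivatives. By the Gaussian interpolation formula,
\[
\frac d{d\theta}\E F(Y)=\frac12\sum_{i\ne j}\dot r_{ij}\,\E\frac{\partial^2\bar F}{\partial W_i\,\partial W_j}.
\]
If $\dot r_{ij}\ne0$, then $x_{ij}\in I$. So $i$ and $j$ share a block, $r_{ij}\le\bar u$, and $\tau_{ij}\ge1$ for large $n$. The mixed derivative replaces $\varphi_i,\varphi_j$ by $\varphi_i',\varphi_j'$. Since $\E[\varphi_i(y)\varphi_j(z)]$ is the density of $(Y_i,Y_j)$, formula \eqref{mehler} and the identity $(h_{k-1}\varphi)'=-\sqrt k\,h_k\varphi$ give
\[
\E[\varphi_i'(y)\varphi_j'(z)]=\sum_{k\ge1}kr_{ij}^{k-1}(h_k\varphi)(y)(h_k\varphi)(z),
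\]
with convergence in $L^1(\mathbb R^2)$. Lemma \ref{Lrep} with $T=1$ and Lemma \ref{Ltree}(b) now yield
\begin{equation}\label{deriv}
\frac d{d\theta}\E F(Y)-\frac12\sum_{k\ge1}n^2\dot m_kg_k\lesssim n^{1-3/q}.
\end{equation}

Next we improve the bound on $g_k$ for $1\le k\le t$. For each block $b$ with more than one tip put
\[
T_b=\sum_{i\in b}(1-\ell_i)^{k/2}h_k\Big(\frac{W_i}{\sqrt{1-\ell_i}}\Big),\qquad
v_b=\E T_b^2=\sum_{i,l\in b}\Cov(W_i,W_l)^k,\qquad v=\sum_bv_b .
\]
The $T_b$ are independent and centred, and $(\E|T_b|^\nu)^{1/\nu}\le n^{2\gamma}\nu^{k/2}$ by \eqref{hyper}. Formula \eqref{mehler} gives $\E[T_b|Y_i]=\sum_{l\in b}\Cov(W_i,W_l)^kh_k(Y_i)$ for $i\in b$, and hence
\begin{equation}\label{proj}
\E\Big[T_b\sum_{i\in b}(\varphi_i-\varphi)\Big]=v_b\,h_k\varphi .
\end{equation}
Consider $\E[T_bT_{b'}\bar F]$ for $b\ne b'$. In each of the two blocks, change the arguments of $\bar F$ into $\varphi$ one at a time and write the resulting telescoping sum. A term in which a whole block has become $\varphi$ contributes zero, because $T_b$ and $T_{b'}$ are centred. There remains one term $\tilde F$, as in Lemma \ref{Lrep}, for each pair $i\in b$, $j\in b'$. Apply that lemma with $T=T_bT_{b'}$, use \eqref{proj}, and sum over $b\ne b'$. By Lemma \ref{Ltree}(a,b),
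\[
\E\Big[\bar F\sum_{b\ne b'}T_bT_{b'}\Big]-g_k\sum_{b\ne b'}v_bv_{b'}\lesssim\nu^kn^{-3/q}\Big(\sum_j\chi_j\Big)\sum_b\Big(\sum_{i\in b}\chi_i\Big)^2\lesssim\nu^kn^{2-3/q}.
\]
Since $|\bar F|\le1$, the expectation on the left is at most $\sqrt2\,v$ in absolute value, by the Cauchy--Schwarz inequality. As $(1-\ell_i)^k\ge1/2$ and at most half of the tips are solitary, $v\ge n^2m_k/4\ge n/4$. Also $v_b\le n^{4\gamma}\le v/2$, so $\sum_{b\ne b'}v_bv_{b'}\ge v^2/2$. We conclude that
\begin{equation}\label{gk}
|g_k|\le\frac{12}{n^2m_k}+\nu^kn^{C\gamma-3/q},\qquad 1\le k\le t .
\end{equation}

Choose $0<c_1\le1$ with $c_1\log\nu\le(3/q-1)/2$. In \eqref{deriv}, use \eqref{gk} for $k\le c_1t$, and $g_k\lesssim1/n$ for $k>c_1t$. Since $n^2|\dot m_k|\le n^{1+2\gamma}k\bar u^{k-1}$, we obtain
\[
\Big|\frac d{d\theta}\E F(Y)\Big|\le6\sum_{k\ge1}\frac{|\dot m_k|}{m_k}+n^{C\gamma}\big(n^{-(3/q-1)/2}+n^{-c_1\log(1/\bar u)}\big).
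\]
If $\gamma$ is small enough, Lemma \ref{Ltree}(c) shows that the right side tends to zero, uniformly in $F$, $\theta$ and the trees considered. Integrating over $\theta$, we see that the two conditional laws of the unordered sample are at total variation distance $o(1)$. The law of the tree and the values of $X_0$ and $V$ are the same in both models, so the theorem follows by averaging over the tree.
\end{proof}

\begin{proof}{Corollary \ref{cor}}
(i) For $p\ge0$, a $p$--concave history is log--concave and Theorem \ref{T2} applies. Let $p<0$. Choose a smooth function $g$, positive on $(0,1]$, with $g(x)=x$ near $0$, $g'>p$ everywhere, and $g'<0$ on some open interval. The history $B_0(s)=\exp(-\int_s^1dx/g(x))$ satisfies
\[
(B_0^p/p)''=B_0^p\,(p-g')/g^2<0,\qquad (\log B_0)''=-g'/g^2 .
\]
On the chosen interval $\log B_0$ is strictly convex, so $B_0<B_0^*$ there. Add to $B_0$ a small smooth nonnegative bump supported inside the interval. The result $B_1\ne B_0$ is a $p$--concave history that satisfies \eqref{below} and $B_0\le B_1\le B_0^*$, whence $B_1^*=B_0^*$. A delay preserves $p$--concavity. Theorem \ref{T3} thus gives two different members of the class that no estimator can separate.

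(ii) Suppose that $\Psi(B)=\Psi(B^*)$ for all $B$. Taking majorants commutes with delays, so by Theorem \ref{T2}, $\hat A_n(1-\gamma+\gamma s)\to B^*(s)$ uniformly on $[0,1]$, in probability. Rescale this function affinely so that it runs from $0$ to $1$, and apply $\Psi$.

Conversely, suppose that consistent estimators exist. If $B$ satisfies the second condition in \eqref{below}, Theorem \ref{T3} applies to $B$ and $\max(B,B^*-\eta)$ for every $\eta>0$. So $\Psi$ agrees on these two histories, and letting $\eta\to0$ gives $\Psi(B)=\Psi(B^*)$. A general $B$ is the uniform limit of the histories $(1-\eta)B(s)+\eta s$, which satisfy that condition. Their majorants lie between $(1-\eta)B^*$ and $(1+\eta/f(0))f$, for every exponential function $f\ge B$. Hence these majorants converge to $B^*$ pointwise, and uniformly because they are monotone and $B^*$ is continuous. The continuity of $\Psi$ finishes the proof.
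\end{proof}

\section{Proofs of Lemmata \ref{Ltree} and \ref{Lrep}}\label{sconv}

\begin{proof}{Lemma \ref{Ltree}}
Condition on $U_n$ with $|U_n-t|\le L$.

(a) By \eqref{cpp}, the blocks are runs of consecutive tips, separated by the independent events $H_i>\gamma U_n$ of probability $\pi=n^{-\gamma+o(1)}$. A block with more than $n^{2\gamma}$ tips exists with probability at most $n(1-\pi)^{n^{2\gamma}-1}\to0$. The number of solitary tips has mean at most $n\pi=o(n)$. Counting only even tips bounds it below by a binomial variable with parameters $\lfloor(n-1)/2\rfloor$ and $\pi^2$.

(b) Put $\hat H_i=1\wedge H_i$, so that $\ell_i\ge t^{-2}\hat H_{i-1}\hat H_i$ and $\E\hat H_i^{-a}\le C$ for $0\le a\le1/2+1/q<1$. If $\tau_{ij}\ge1$, a variable $\hat H$ shared by $\ell_i$ and $\ell_j$ equals one. Every other $\hat H$ enters a term of either sum with a negative exponent of size at most $1/2+1/q$. By independence, each term has mean at most $t^C$. On the event in (a), only triples with $|i-j|,|i-l|\le n^{2\gamma}$ occur. Markov's inequality gives (b).

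(c) Assume \eqref{G}. For $0\le x\le1$, the fraction of pairs with $x_{ij}\ge x$ is within a factor $t^4$ of $n^{\gamma-1-\gamma x}$. Integration by parts gives
\begin{equation}\label{avg}
n^{-2}\sum_{i,j:\,x_{ij}\ge0}n^{\gamma x_{ij}}\le(1+t)t^4n^{\gamma-1}.
\end{equation}
Let $M_k=\max_{0\le x\le1}B_0(x)^kn^{-\gamma x}$. The exponential function $(M_kn^{\gamma x})^{1/k}$ dominates $B_0$, and hence $B_0^*$, and it touches $B_0$ at a maximizer. This point lies outside $I$ by \eqref{below}, so $B_\theta=B_0$ there. Consequently $m_k\ge t^{-4}n^{\gamma-1}M_k$ for all $\theta$.

By compactness there is $\eta>0$, depending only on $B_0$ and $B_1$, such that $\max(B_\theta(x),\eta)\le e^{-\eta}B_0^*(x-\eta)$ for all $x\in I$ and all $\theta$. Thus
\[
B_\theta(x)^{k-1}\le\eta^{-1}e^{-\eta k}M_kn^{\gamma(x-\eta)},\qquad x\in I .
\]
Only pairs with $x_{ij}\in I$ contribute to $\dot m_k$, and $|\dot r_{ij}|\le1$. So \eqref{avg} gives $|\dot m_k|/m_k\le Cke^{-\eta k}t^9n^{-\gamma\eta}$. Summing over $k$ proves (c).
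\end{proof}

\begin{proof}{Lemma \ref{Lrep}}
Let $1/q+1/q'=1$ and $\|\alpha\|=(\int|\alpha/\varphi|^{q'}\varphi)^{1/q'}$. Suppose that $r\le3$ arguments $\alpha_1,\ldots,\alpha_r$ of $F[\cdots]$ have integral zero, and that the others are probability densities, at least $3J$ of which equal $\varphi$. We claim that
\begin{equation}\label{hide}
|F[\cdots]|\le(2J^{-1/q})^r\,\|\alpha_1\|\cdots\|\alpha_r\| .
\end{equation}
Group each $\alpha$ with its own $J-1$ copies of $\varphi$. By symmetry of $F$, the product density of such a group can be replaced by
\[
\varphi(y_1)\cdots\varphi(y_J)\cdot\frac1J\sum_{l=1}^J\frac{\alpha(y_l)}{\varphi(y_l)} .
\]
The inequality of \citet{vBE} states that $\E|\sum_lZ_l|^{q'}\le2\sum_l\E|Z_l|^{q'}$ for independent centred variables $Z_l$ and $1\le q'\le2$. It bounds the $L^1$ norm of the displayed function by $2J^{-1/q}\|\alpha\|$, which proves \eqref{hide}.

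We take $J=\lfloor n^{1-3\gamma}/4\rfloor$. The proof of \eqref{hide} also works with $2$ in place of $q$, and then $\|h_k\varphi\|=1$. This gives $g_k\lesssim1/n$.

For the second claim we use Lindeberg's replacement method. For large $n$ we have $(w+\sqrt{\ell_i}z)^2/(2q)\le w^2/(2q_1)+z^2/4$ for all $w,z$. Substituting $y=W_i+\sqrt{\ell_i}z$ in the integral defining the norm gives
\begin{equation}\label{norms}
\|\varphi\|+\|\varphi_i\|+\sqrt{\ell_i}\,\|\varphi_i'\|\le C\chi_ie^{W_i^2/(2q_1)} .
\end{equation}
Build densities $\tilde\varphi_l$, $l\in S$, from an independent copy $(\tilde W_l)_{l\in S}$ of $(W_l)_{l\in S}$. In $\tilde F$ replace, one at a time, each argument indexed by $l\in S\setminus\{i,j\}$ with $\tilde\varphi_l$, and two solitary arguments with $\tilde\varphi_i$ and $\tilde\varphi_j$. By symmetry of $F$ and independence of the blocks, the final expression has conditional mean $\Pi(\alpha_i,\alpha_j)$ given $(W_l)_{l\in S}$.

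Each replacement changes the expression by a form with three arguments of integral zero: $\alpha_i$, $\alpha_j$, and a difference of two of the densities $\varphi,\varphi_l,\tilde\varphi_l$. By \eqref{hide} and \eqref{norms}, this change is
\[
\lesssim n^{-3/q}\chi_i\chi_j\chi_l\;e^{(W_i^2+W_j^2)/(2q_1)}\Big(1_{\{l\ne i,j\}}e^{W_l^2/(2q_1)}+e^{\tilde W_l^2/(2q_1)}\Big),
\]
with the additional factor $(\ell_i\ell_j)^{-1/2}$ in the case of derivatives.

Let $\mathbf W$ be either $(W_i,W_j,W_l)$ or $(W_i,W_j,\tilde W_l)$. The entries of its covariance matrix lie in $[0,1]$, and two of them are at most $\bar u$. So its eigenvalues are at most $\sqrt{7+2\bar u^2}<q_2$, and $\E\exp(|\mathbf W|^2/(2q_2))\le C$. Multiply the last display by $|T|$, apply H\"older's inequality with exponents $\nu$ and $q_1/q_2$, and sum over $l\in S$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Adamczak and Mi\l o\'s(2015)]{AM} R. Adamczak and P. Mi\l o\'s. CLT for Ornstein--Uhlenbeck branching particle system. \emph{Electron. J. Probab.}, 20(42), 2015.
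\bibitem[Armstrong and Zeitouni(2016)]{AZ} S. N. Armstrong and O. Zeitouni. Local asymptotics for controlled martingales. \emph{Ann. Appl. Probab.}, 26:1467--1494, 2016.
\bibitem[Azriel and Schwartzman(2015)]{AS} D. Azriel and A. Schwartzman. The empirical distribution of a large number of correlated normal variables. \emph{J. Amer. Statist. Assoc.}, 110:1217--1228, 2015.
\bibitem[Bartoszek and Sagitov(2015)]{BS} K. Bartoszek and S. Sagitov. A consistent estimator of the evolutionary rate. \emph{J. Theor. Biol.}, 371:69--78, 2015. arXiv:1408.5007.
\bibitem[Blomberg et al.(2003)]{BGI} S. P. Blomberg, T. Garland, and A. R. Ives. Testing for phylogenetic signal in comparative data: behavioral traits are more labile. \emph{Evolution}, 57:717--745, 2003.
\bibitem[Bovier and Hartung(2015)]{BH} A. Bovier and L. Hartung. Variable speed branching Brownian motion 1. Extremal processes in the weak correlation regime. \emph{ALEA}, 12:261--291, 2015.
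\bibitem[Bovier and Kurkova(2004)]{BK} A. Bovier and I. Kurkova. Derrida's generalized random energy models 2: models with continuous hierarchies. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 40:481--495, 2004.
\bibitem[Crawford and Suchard(2013)]{CS} F. W. Crawford and M. A. Suchard. Diversity, disparity, and evolutionary rate estimation for unresolved Yule trees. \emph{Syst. Biol.}, 62:439--455, 2013.
\bibitem[Didier(2026)]{Did} G. Didier. Phylogenetic dynamics of MRCA ages and empirical moments of a Brownian trait. arXiv:2605.29736, 2026.
\bibitem[Efron(2010)]{Efr} B. Efron. Correlated $z$-values and the accuracy of large-scale statistical estimates. \emph{J. Amer. Statist. Assoc.}, 105:1042--1055, 2010.
\bibitem[Felsenstein(1985)]{Fel} J. Felsenstein. Phylogenies and the comparative method. \emph{Am. Nat.}, 125:1--15, 1985.
\bibitem[Gernhard(2008)]{Ger} T. Gernhard. The conditioned reconstructed process. \emph{J. Theor. Biol.}, 253:769--778, 2008. arXiv:0803.0153.
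\bibitem[Harmon et al.(2003)]{Har03} L. J. Harmon, J. A. Schulte, A. Larson, and J. B. Losos. Tempo and mode of evolutionary radiation in iguanian lizards. \emph{Science}, 301:961--964, 2003.
\bibitem[Harmon et al.(2010)]{Har10} L. J. Harmon et al. Early bursts of body size and shape evolution are rare in comparative data. \emph{Evolution}, 64:2385--2396, 2010.
\bibitem[Janson(1997)]{Jan} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem[Lee et al.(2016)]{LPS} J. R. Lee, Y. Peres, and C. K. Smart. A Gaussian upper bound for martingale small-ball probabilities. \emph{Ann. Probab.}, 44:4184--4197, 2016.
\bibitem[Mulder and Crawford(2015)]{MC} W. H. Mulder and F. W. Crawford. On the distribution of interspecies correlation for Markov models of character evolution on Yule trees. \emph{J. Theor. Biol.}, 364:275--283, 2015.
\bibitem[Pagel(1999)]{Pag} M. Pagel. Inferring the historical patterns of biological evolution. \emph{Nature}, 401:877--884, 1999.
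\bibitem[R\'ev\'esz et al.(2005)]{RRS} P. R\'ev\'esz, J. Rosen, and Z. Shi. Large-time asymptotics for the density of a branching Wiener process. \emph{J. Appl. Probab.}, 42:1081--1094, 2005.
\bibitem[Sagitov and Bartoszek(2012)]{SB} S. Sagitov and K. Bartoszek. Interspecies correlation for neutrally evolving traits. \emph{J. Theor. Biol.}, 309:11--19, 2012.
\bibitem[von Bahr and Esseen(1965)]{vBE} B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.}, 36:299--303, 1965.
\end{thebibliography}

\appendix
\section{Auxiliary results on Hermite polynomials, martingales and majorants}\label{app}

The following facts are classical, see \citet{Jan}. The orthonormal Hermite polynomials satisfy
\begin{equation}\label{gen}
\sum_{k\ge0}\frac{h_k(x)z^k}{\sqrt{k!}}=e^{xz-z^2/2},\qquad h_k'=\sqrt k\,h_{k-1},\qquad \sqrt k\,h_k=xh_{k-1}-h_{k-1}' .
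\end{equation}
Let $Z,Z'$ be jointly normal standard variables with correlation $r$. Mehler's formula for their density $\phi_r$, when $|r|<1$, and its conditional form are
\begin{equation}\label{mehler}
\phi_r(y,z)=\sum_{k\ge0}r^k(h_k\varphi)(y)(h_k\varphi)(z),\qquad \E[h_k(Z')|Z]=r^kh_k(Z).
\end{equation}
Hypercontractivity gives
\begin{equation}\label{hyper}
(\E|h_k(Z)|^\nu)^{1/\nu}\le(\nu-1)^{k/2},\qquad \nu\ge2 .
\end{equation}

\begin{lemma}\label{A1}
For $k\ge1$, the function $f_k=h_{k-1}^2+h_k^2$ satisfies $|(\log f_k)'(x)|\le2|x|$ and $(2k)^{-1/2}\le f_k(x)\le e^{x^2}$.
\end{lemma}

\begin{proof}{Lemma \ref{A1}}
By \eqref{gen}, $f_k'=2xh_{k-1}^2$. So $f_k$ is smallest at $0$, and $|f_k'|\le2|x|f_k$. With $j=\lfloor k/2\rfloor$, we have $f_k(0)=\binom{2j}j4^{-j}\in[(2k)^{-1/2},1]$.
\end{proof}

The next lemma is a continuous--time variant of the bounds of \citet{AZ} and \citet{LPS}. As in the first of these papers, it is proved with a Gaussian test function.

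\begin{lemma}\label{A2}
Let $M$ be a continuous planar martingale on $[u_0,u_1]$, with any starting point. Suppose that the sum of the quadratic variations of its coordinates has a density $a(u)\in[\varrho(u),\Theta\varrho(u)]$, where $\varrho$ is nonrandom, $\Theta\ge1$ and $\Sigma=\int_{u_0}^{u_1}\varrho>0$. Then for $\eta>0$,
\[
P\big(|M(u_1)|^2\le\eta^2\Sigma\big)\le2\eta^{1/\Theta}.
\]
\end{lemma}

\begin{proof}{Lemma \ref{A2}}
Put $y=|M|^2$, $v(u)=\eta^2\Sigma+\int_u^{u_1}\varrho$, $\beta=1/(2\Theta)$ and $\Phi=v^{-\beta}e^{-\beta y/v}$. The process $y$ has drift $a$, and its quadratic variation has density at most $4ya$. By It\^o's formula, the drift of $\Phi$ is at most
\[
\Phi\Big(\frac{\beta(\varrho-a)}v+\frac{\beta y(2\beta a-\varrho)}{v^2}\Big)\le0 .
\]
As $\Phi$ is bounded, $\E\Phi(u_1)\le\Sigma^{-\beta}$. On the event in question, $\Phi(u_1)\ge(\eta^2\Sigma)^{-\beta}e^{-\beta}$. Markov's inequality gives the result.
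\end{proof}

Finally, we verify that the majorant of a history $B$ is a history. Let $s_0=\max\{s:B(s)=0\}$. The function $B^*$ is nondecreasing and upper semicontinuous, hence right continuous, and $B^*(1)=1$. It is positive and log--concave on $(s_0,\infty)$, hence continuous there. For every $\eta>0$, the continuity of $B$ shows that $\eta e^{b(s-s_0)}$ dominates $B$ when $b$ is large. So $B^*=0$ on $(-\infty,s_0]$, and $B^*$ is continuous everywhere.

\end{document}
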